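\documentclass[11pt]{article}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\def\A{\mathcal{A}}
\newcommand{\etal}{{et~al.}}

\title{On Two Counterexamples in Fence Patrolling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mobile agents with given maximum speeds patrol a fence, and aim to minimize the
\emph{idle time}, the longest time for which some point goes unvisited.
Dumitrescu, Ghosh and T\'oth (2014) constructed schedules that beat the standard
strategies on the unidirectional circle and on the segment.
We give short proofs of both theorems.

In particular:
(i) twelve agents with maximum speeds $1,1/2,\ldots,1/12$, all running clockwise
at constant speeds, patrol a circle of length $1$ with idle time at most $18/19$.
The original theorem gives an idle time below $1$ with $32$ agents;
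our proof rests on one linear identity.
(ii) Their bound for the segment, for every number of agents that it covers,
follows from a schedule made of three trajectories.
\end{abstract}

\section{Introduction} \label{sec:intro}

In the fence patrolling problem of Czyzowicz~\etal~\cite{CGKK11}, agents
$a_1,\ldots,a_k$ with maximum speeds $v_1 \geq \ldots \geq v_k>0$ move forever
along a segment (an \emph{open} fence) or a circle (a \emph{closed} fence).
Every point of the fence should be visited as frequently as possible.

Czyzowicz~\etal\ proposed one strategy for each kind of fence.
On a segment of length $\ell$, algorithm $\A_1$ gives each agent a private piece,
of length proportional to its speed; the idle time is $2\ell/\sum_i v_i$.
On a circle of length $1$, algorithm $\A_2$ spaces the $r$ fastest agents evenly
and runs them at speed $v_r$, for the best $r$; the idle time is $1/\max_r rv_r$.
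They conjectured that $\A_1$ is optimal, and that $\A_2$ is optimal on the
\emph{unidirectional} circle, where agents may only move clockwise.

Both conjectures are false. Kawamura and Kobayashi~\cite{KK15} refuted the first,
with an idle time $41/42$ times that of $\A_1$.
Dumitrescu, Ghosh and T\'oth~\cite[Theorem~3]{DGT14} lowered this ratio to
$(48x+3)/(50x)$ with $4x+1$ agents, for every integer $x \geq 2$.
They also refuted the second conjecture~\cite[Theorem~1]{DGT14}: for the
\emph{harmonic speeds} $v_i=1/i$, where $\A_2$ has idle time $1$, they gave a
periodic schedule of $32$ agents with idle time less than $1$.
Their proof starts with six agents, three of which stop and restart, locates
twelve critical points in the position-time diagram, and repairs these with
$26$ further agents. The gain over $1$ is not specified.

\paragraph{Historical perspective.}
For the unidirectional circle, Kawamura and Soejima~\cite{KS15} found by computer
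a schedule of $122$ agents with harmonic speeds and idle time at most $20/21$.
Haeupler~\etal~\cite{HKMPP19} showed, by a much longer argument, that the idle time
for harmonic speeds can be made to tend to $0$ as $k \to \infty$.
Neither result gives the theorem for $32$ agents.
For the segment, the ratio to $\A_1$ was lowered to $3/4+\eps$ in~\cite{KS15} and
to $1/2+\eps$ in~\cite{HKMPP19}. With many agents these bounds are stronger than
ours. The theorem of~\cite{DGT14}, however, also prescribes the number of agents,
starting from nine.

Our argument for the circle uses the easy direction of Kronecker's approximation
theorem: an integer relation among linear functions restricts their joint values
modulo $1$. Dumitrescu and T\'oth~\cite{DT17} used the other direction to show that
runners with rationally independent constant speeds patrol poorly.
Our schedule for the segment develops the six-agent example of~\cite{KK15}, in which
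a convoy crosses the whole fence, a fast agent covers most of what the convoy
misses, and a slow agent covers the rest. We replace that slow agent by a second
convoy; slow convoys serve a similar purpose in~\cite{KS15}.

\paragraph{Notation and terminology.}
The \emph{unit circle} is $\mathbb{R}/\mathbb{Z}$, with clockwise as the positive
direction. A \emph{schedule} specifies a continuous, piecewise differentiable
trajectory for each agent $a_i$, with speed at most $v_i$.
Its \emph{idle time} is the supremum of the lengths of the open time intervals during
which some point is visited by no agent.
Our trajectories are periodic, so we define them for all real times.

\paragraph{Our results.}
\begin{enumerate}
\item On the unidirectional unit circle, $k \geq 12$ agents with harmonic speeds
have a periodic schedule with idle time at most $18/19$.
The case $k=32$ contains~\cite[Theorem~1]{DGT14}.
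The proof needs no diagram, case analysis or perturbation.
See Theorem~\ref{thm:circle}, Section~\ref{sec:uni}.

\item On a segment, we obtain~\cite[Theorem~3]{DGT14} for every $x \geq 2$.
Thirteen agents with suitable speeds already achieve the ratio $43/45$, below the
limit $24/25$ of that theorem.
See Theorem~\ref{thm:open}, Section~\ref{sec:open}.
\end{enumerate}
The two proofs are independent of each other and use no earlier result.

\section{Unidirectional Circle Patrolling} \label{sec:uni}

\paragraph{Three groups of runners.}
Algorithm $\A_2$ uses one group of evenly spaced runners. We use three groups,
chosen so that their sizes form an arithmetic progression, and so do the rates at
which they pass a fixed point.

\begin{theorem} \label{thm:circle}
For every $k \geq 12$, and in particular for $k=32$, agents with maximum speeds
$v_i=1/i$, $i=1,\ldots,k$, have a periodic schedule on the unidirectional unit circle
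with idle time at most $18/19$.
\end{theorem}

\begin{proof}
Let the first twelve agents run as follows, and let any others stand still.
\[
\begin{array}{c|c|l}
\text{group} & \text{agents} & \text{positions at time $t$, modulo $1$} \\ \hline
1 & a_1 & t \\
2 & a_2,\ldots,a_5 & 19t/96+j/4, \quad j=0,\ldots,3 \\
3 & a_6,\ldots,a_{12} & t/12+(j+1/2)/7, \quad j=0,\ldots,6
\end{array}
\]
The speed limits hold since $19/96<1/5$, and $96$ is a period.

Fix a point $p$. An agent of group $g$ is at $p$ at time $t$ exactly when
$\theta_g(t)$ is an integer, where
\[
\theta_1(t)=t-p, \qquad
\theta_2(t)=\frac{19}{24}\,t-4p, \qquad
\theta_3(t)=\frac{14}{24}\,t-7p+\frac12 .
\]
These functions satisfy the identity
\begin{equation} \label{eq:identity}
\theta_1-2\theta_2+\theta_3=\frac12 .
\end{equation}

Suppose that $p$ is unvisited during an open time interval of length $\tau$.
Throughout this interval each $\theta_g$ stays between two consecutive integers
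$m_g$ and $m_g+1$. At the midpoint of the interval we therefore have
\[
\theta_g=m_g+\frac12+e_g, \qquad |e_g| \leq \frac{1-r_g\tau}{2},
\]
where $r_g$ is the slope of $\theta_g$.
By~\eqref{eq:identity}, $e_1-2e_2+e_3$ is an integer plus $1/2$. Hence
\[
\frac12 \leq |e_1|+2|e_2|+|e_3|
\leq 2-\frac{r_1+2r_2+r_3}{2}\,\tau
= 2-\frac{19}{12}\,\tau ,
\]
that is, $\tau \leq 18/19$.
\end{proof}

\paragraph{Remark.}
The analysis of this schedule is exact: the point $0$ is unvisited during the
interval $(96/19,\,6)$, of length $18/19$.
The variant in~\cite{DGT14} in which no agent may stop is covered as well:
for $k=32$, let $a_{13},\ldots,a_{32}$ run at speed $1/96$.

\section{Open Fence Patrolling} \label{sec:open}

Call a point \emph{covered} at time $t$ if it is visited during $[t-1,t]$.
If all points are covered at all times, the idle time is at most $1$.
A \emph{convoy} of $n$ agents follows one trajectory with delays $0,1,\ldots,n-1$.
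If its leader visits a point at time $s$, that point is covered throughout $[s,s+n]$.
An agent \emph{shuttles} on an interval if it runs back and forth between the
endpoints at constant speed.

\begin{lemma} \label{lem:open}
For every integer $m \geq 1$, there are $5m+3$ agents with total speed $(34m+18)/3$
that patrol a segment of length $6m+3$ with idle time at most $1$.
\end{lemma}

\begin{proof}
Put $w=2m+1$ and let the fence be $[0,3w]$. We use three trajectories.
\begin{itemize}
\item A \emph{long convoy} of $3m+2$ agents shuttles on $[0,3w]$ at speed $2$.
Its leader is at $0$ at time $3m+1$.
\item A \emph{short convoy} of $2m$ agents shuttles on $[w,2w]$ at speed $2/3$.
Its leader is at $w$ at time $1/2$.
\item A \emph{courier} of speed $2w$ leaves $0$ at time $0$, makes $3m$ round trips
on $[0,w]$, each of duration $1$, and then runs to $3w$, arriving at time
$3m+3/2=3w/2$. It then performs the mirror image of this motion, and repeats.
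\end{itemize}
The speeds add up to $2(3m+2)+4m/3+2w=(34m+18)/3$.
Every trajectory satisfies $f(t+3w/2)=3w-f(t)$.
So $3w=6m+3$ is a period, and it suffices to consider points $p \leq 3w/2$.

The leader of the long convoy visits $p$ at times $3m+1 \pm p/2$.
These differ by $p<3m+2$, so this convoy covers $p$ throughout
$[3m+1-p/2,\ 6m+3+p/2]$. Modulo the period, there remains only the interval
\[
J=(p/2,\ 3m+1-p/2),
\]
which is empty if $p \geq 3m+1=w+m$.

If $p \leq w$, the courier visits $p$ at times $j+p/(2w)$ for $j=0,\ldots,3m$.
It thus covers $p$ throughout $[p/(2w),\ 3m+1]$, which contains $J$.

If $p=w+y$ with $0<y<m$, the short convoy covers $p$ throughout
$[1/2+3y/2,\ 2m+1/2+3y/2]$.
This contains $J=(m+1/2+y/2,\ 2m+1/2-y/2)$, since $y<m$.
\end{proof}

\begin{theorem} \label{thm:open}
For every integer $x \geq 2$, some $k=4x+1$ agents with $\sum_i v_i=16x+1$ patrol
a segment of length $25x/3$ with idle time at most $1$.
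The same agents patrol a unit segment with idle time at most
$\frac{48x+3}{50x} \cdot \frac{2}{\sum_i v_i}$.
Moreover, $13$ agents with suitable speeds patrol a unit segment with idle time at most
$\frac{43}{45} \cdot \frac{2}{\sum_i v_i}<\frac{24}{25} \cdot \frac{2}{\sum_i v_i}$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:open}, the total speed divided by twice the length is
$\rho=(17m+9)/(18m+9)$.
For $x=2$ take $m=1$, which gives $8$ agents and $\rho=26/27<99/100$.
For $x \geq 3$ take $m=2$, which gives $13$ agents and $\rho=43/45<24/25$.
In both cases there are at most $4x+1$ agents, and $\rho<(48x+3)/(50x)$.

Multiply all lengths and speeds by a common factor, so that the fence has length $25x/3$.
The idle time is unchanged, and the total speed becomes $50x\rho/3<16x+1$.
Now add stationary agents with small maximum speeds until there are $4x+1$ agents,
and raise one maximum speed until the total is $16x+1$. This proves the first claim.

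Dividing all lengths and times by the length of the fence preserves the speeds.
Applied to the schedule just obtained, this gives idle time at most
$\frac{3}{25x}=\frac{48x+3}{50x} \cdot \frac{2}{16x+1}$ on a unit segment.
Applied to the schedule of Lemma~\ref{lem:open} with $m=2$, it gives the last claim.
\end{proof}

\begin{thebibliography}{9}

\bibitem{CGKK11}
J.~Czyzowicz, L.~G\k{a}sieniec, A.~Kosowski, and E.~Kranakis,
Boundary patrolling by mobile agents with distinct maximal speeds,
in \emph{Proc. 19th European Symposium on Algorithms (ESA 2011)},
LNCS 6942, Springer, 2011, pp.~701--712.

\bibitem{DGT14}
A.~Dumitrescu, A.~Ghosh, and Cs.~D.~T\'oth,
On fence patrolling by mobile agents,
\emph{Electron. J. Combin.} \textbf{21(3)} (2014), P3.4.
Theorem numbers refer to the January 2014 version, arXiv:1401.6070.

\bibitem{DT17}
A.~Dumitrescu and Cs.~D.~T\'oth,
Problems on track runners,
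in \emph{Proc. 29th Canadian Conference on Computational Geometry}, 2017;
arXiv:1508.07289.

\bibitem{HKMPP19}
B.~Haeupler, F.~Kuhn, A.~Martinsson, K.~Petrova, and P.~Pfister,
Optimal strategies for patrolling fences,
in \emph{Proc. 46th International Colloquium on Automata, Languages, and Programming
(ICALP 2019)}, LIPIcs, article 144; arXiv:1809.06727.

\bibitem{KK15}
A.~Kawamura and Y.~Kobayashi,
Fence patrolling by mobile agents with distinct speeds,
\emph{Distributed Computing} \textbf{28} (2015), 147--154.
Preliminary version in \emph{Proc. ISAAC 2012}.

\bibitem{KS15}
A.~Kawamura and M.~Soejima,
Simple strategies versus optimal schedules in multi-agent patrolling,
in \emph{Proc. 9th International Conference on Algorithms and Complexity (CIAC 2015)},
LNCS 9079, Springer, 2015, pp.~261--273; arXiv:1411.6853.

\end{thebibliography}

\end{document}
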